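# A Sharp Computational Threshold for Leveraging in Fair Mollifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Husain and Nock (2020) debias data by tilting a fair seed distribution with a weighted sum of weak classifiers. They keep the result fair by fixing the weights in advance. We determine how well the weights can be chosen in polynomial time, when the data, seed and classifiers are given explicitly on a finite domain and the weights range over a box.

For $k$ groups, a balanced seed and representation rate $\tau\in(0,1)$, there is a threshold at $\Delta_\star=\log\frac{k}{k-1+\tau}$. Our algorithm returns a $\tau$-fair density whose drop in KL divergence is at least the smaller of $\Delta_\star$ and the optimal drop, up to any additive error. For general seeds, exceeding $\Delta_\star$ by any constant is NP-hard. This holds even with two groups, and even when perfectly fair weights achieve an arbitrarily large constant drop.

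When the seed keeps the group conditionals of the data, the algorithm solves the nonconvex two-group problem to any precision. For more groups we find its approximation ratio for every rational vector of group proportions, and show that it is optimal unless P = NP. The threshold extends to linear fairness criteria that hold strictly at the seed and forbid empty groups. It also extends to statistical rate, for balanced seeds with a common positive rate of at most $1/2$.

## 1 Introduction

One way to mitigate bias is to replace the data distribution $P$ by a nearby fair one [Calmon et al., 2017, Celis et al., 2020]. The FBDE algorithm of Soen et al. [2020, 2023] does so by boosting. It starts from a fair seed $Q_0$, collects weak classifiers $c_1,\dots,c_n$, and returns $Q_\vartheta\propto Q_0\exp(\sum_i\vartheta_ic_i)$.

Fairness comes from the *leveraging scheme*, the rule that sets $\vartheta$. For classifiers bounded by 1, the exact scheme keeps $\|\vartheta\|_1\le\frac12\log(1/\tau)$, which forces representation rate $\tau$ on any data. The same restriction caps the drop in KL divergence at $\log(1/\tau)$. The scheme is a free parameter of FBDE, so we ask how much an efficient scheme can gain by looking at the data. The difficulty is that the fair vectors $\vartheta$ form a nonconvex set.

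**Our contribution** is an answer with matching upper and lower bounds, for a given list of classifiers on an explicit finite domain. Let $\rho$ be the largest mass that can be deleted from the seed, in any way, without making it unfair. For representation rate, $\rho=(1-\tau)/k$. Any available drop up to $\Delta_\star=-\log(1-\rho)$ can be found in polynomial time, and for general seeds no larger drop can be guaranteed unless P = NP.

FBDE's authors recommend the *empirical seed* $Q_0(x,a)=P(x\mid a)/k$ for tabular data. For this seed we determine the optimal approximation ratio $\alpha(p,\tau)$ as a function of the group proportions $p$. Its infimum over $p$ is
$$\log\frac{k}{k-1+\tau}\Big/\log\frac{k}{1+(k-1)\tau}.$$
This equals 1 for two groups and tends to $1/(k-1)$ as $\tau\to1$. We also characterise the proportions for which the ratio is 1.

*Table 1: Results for representation rate. OPT is the best fair drop in KL divergence. The guarantees hold up to any additive error.*

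| Seed | Groups | Polynomial time | NP-hard |
|---|---|---|---|
| any balanced seed | $k\ge2$ | $\min\{\mathrm{OPT},\Delta_\star\}$ | $\Delta_\star+\delta$, even if OPT exceeds any given constant |
| empirical | $k=2$ | OPT | – |
| empirical | $k\ge3$ | $\alpha(p,\tau)\cdot\mathrm{OPT}$ | any ratio in $(\alpha(p,\tau),1]$ |

**Related work** Mollifiers originate in private sampling [Husain et al., 2020]. The published version of FBDE [Soen et al., 2023] adds statistical rate and sharpens the progress made per round. Its guarantees are in terms of weak learning constants and do not compare the output with the best fair coefficients. Asiaee and Aryan [2026] project AdaBoost's training weights onto linear fairness constraints. That problem is convex, and its solution adds the constraint functions to the exponent.

Likelihood maximisation under both convex and log-convex constraints was studied by Bricker et al. [1997] and El Barmi and Dykstra [1998]. Lauritzen and Zwiernik [2022] point out that such mixed problems are generally nonconvex. The closest hardness result we know is that of Woodworth et al. [2017], for non-discriminatory linear prediction under an average-case assumption.

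Our relaxation uses a standard device of geometric programming, replacing posynomial equalities by inequalities [Boyd et al., 2007]. The two-group result resembles the hidden convexity of trust-region problems [Ben-Tal and Teboulle, 1996]. Reductions through the theorem of Motzkin and Straus [1965] are also standard. Our additions are the rounding inequality of Lemma 3 and a reduction that matches it exactly.

## 2 Fragility and Padding

**Fair leveraging** Let $\mathcal X$ be finite and let $\mathcal A$ be a finite set of *cells*. Until Section 4, the cells are the $k\ge2$ sensitive groups. The data $P$ and the seed $Q_0$ have a common support in $\mathcal X\times\mathcal A$, and positive marginals $p$ and $q_0$ on $\mathcal A$. We are given classifiers $c=(c_1,\dots,c_n):\mathcal X\to[-1,1]^n$. All inputs are explicit tables of rationals.

Write $\mu=\mathbb E_P[c]$ and $|M|=\sum_aM_a$, and let $e_a$ be the unit vector of cell $a$. The unnormalised cell masses and the *gain* of $\vartheta$ are
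$$M_a(\vartheta)=\sum_xQ_0(x,a)e^{\vartheta\cdot c(x)},\qquad \Delta(\vartheta)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q_\vartheta)=\vartheta\cdot\mu-\log|M(\vartheta)|.$$
A *criterion* is a set of marginals declared fair. A nonzero vector $M\ge0$ is fair if $M/|M|$ is, and $\vartheta$ is fair if $M(\vartheta)$ is. Let $\Theta$ be $[0,B]^n$ or $[-B,B]^n$, with $B\ge1$ given in binary, and set
$$\mathrm{OPT}=\sup\{\Delta(\vartheta):\vartheta\in\Theta\text{ is fair}\}.$$

**Definition 1.** A *linear criterion* is given by rational vectors $g_1,\dots,g_J$, each having a negative entry and satisfying $g_j\cdot q_0=1$. A vector $M$ is fair iff $g_j\cdot M\ge0$ for all $j$. It is *tight* if $g_j\cdot M=0$ for some $j$. We set
$$\rho=1/\max_{j,a}g_{ja}\in(0,1),\qquad\Delta_\star=-\log(1-\rho).$$

Any non-vacuous linear constraints that hold strictly at $q_0$ can be written in this form. Examples include representation rates on several attributes at once, and on label–group pairs.

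For representation rate $\mathrm{RR}(q)=\min_aq_a/\max_aq_a\ge\tau$, with rational $\tau\in(0,1)$ and uniform $q_0$, the vectors are $k(e_b-\tau e_a)/(1-\tau)$ for $a\ne b$. Hence $\rho=(1-\tau)/k$. With $\varepsilon=-\log\tau$, the fair set is the relative mollifier $\mathcal M_{2\varepsilon,Q_0}$ of Soen et al. [2020].

**Fragility** The number $\rho$ measures how easily deletions make the seed unfair.

**Definition 2.** A criterion *breaks at* $\rho>0$ if some cell $b$ has $q_0(b)>\rho$ and $q_0-te_b$ is unfair for all $t\in(\rho,q_0(b))$.

**Lemma 1.** Under a linear criterion, deleting total mass at most $\rho$ from $q_0$ leaves a fair vector. If no fair marginal has an empty cell, the criterion breaks at $\rho$.

**Padding** An unfair vector can be repaired by adding fictitious mass. We charge this mass to the normaliser and give it no credit in the likelihood:
$$\operatorname{pad}(M)=\min\{|R|:R\ge M,\ R\text{ fair}\},\qquad\Delta^\uparrow(\vartheta)=\vartheta\cdot\mu-\log\operatorname{pad}(M(\vartheta)).$$
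For representation rate, $\operatorname{pad}(M)=\sum_a\max\{M_a,\tau\max_bM_b\}$.

**Lemma 2.** Under a linear criterion, $\Delta^\uparrow$ is concave and at most $\Delta$, with equality at fair $\vartheta$. It can be maximised over $\Theta$ to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

The fictitious mass need not be realisable with the given classifiers. The next inequality shows what remains when we shrink $\vartheta$ instead. Operations on vectors are entrywise.

**Lemma 3 (Shrinking).** Under a linear criterion, let $\lambda\in(0,1]$, let $R$ be fair, and let $M$ be tight with $0<M\le R^\lambda q_0^{1-\lambda}$. Then
$$|M|\le|R|^\lambda(1-\rho)^{1-\lambda}.$$

Hölder's inequality alone gives $|M|\le|R|^\lambda$. The extra factor says that reaching the boundary of the fair set costs mass, and a smaller normaliser means a larger gain.

## 3 Leveraging in a Fair Mollifier

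> **Algorithm 1** PAD-AND-SHRINK$(P,Q_0,c,\Theta,\delta)$
>
> 1. Find $\vartheta\in\Theta$ that maximises $\Delta^\uparrow$ to within $\delta/2$.
> 2. If $\vartheta$ is certified fair, return $\vartheta$.
> 3. Otherwise find by bisection $\lambda\in(0,1)$ such that $M(\lambda\vartheta)$ is fair and almost tight.
> 4. Return $\lambda\vartheta$.

Appendix A.4 specifies the tolerances. They affect only the gain: the output satisfies the fairness constraints exactly.

**General seeds** When $M(\lambda\vartheta)$ is tight, Lemma 3 gives $\Delta(\lambda\vartheta)\ge\lambda\Delta^\uparrow(\vartheta)+(1-\lambda)\Delta_\star$. This is useful however small $\lambda$ is.

**Theorem 4 (Up to the threshold).** For any linear criterion and $\delta\in(0,1)$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\delta)$. It returns a fair $\hat\vartheta\in\Theta$ with
$$\Delta(\hat\vartheta)\ge\min\{\mathrm{OPT},\Delta_\star\}-\delta.$$

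**Theorem 5 (Beyond the threshold).** Fix a positive rational $q_0$, constants $T,\delta>0$ with $T>-\log(1-\rho)+\delta$, and any criterion that declares $q_0$ fair and breaks at $\rho$. Given $P$, a seed with marginal $q_0$, and classifiers $c$, it is NP-hard to distinguish between the following cases.

- Some $\vartheta\in[0,9\log n]^n$ gives $Q_\vartheta$ the marginal $q_0$ exactly and has $\Delta(\vartheta)\ge T$.
- Every fair $\vartheta\in\mathbb R^n$ has $\Delta(\vartheta)\le-\log(1-\rho)+\delta$.

This holds even if $P$ and $Q_0$ are the frequency distributions of tables with polynomially many rows.

Consider a linear criterion that forbids empty cells, such as representation rate, and assume P ≠ NP. By Lemma 1, the constant $\Delta_\star$ in Theorem 4 cannot be increased, and OPT has no polynomial-time constant-factor approximation.

**The empirical seed** For the rest of this section, the criterion is representation rate and $Q_0(x,a)=P(x\mid a)/k$. Then $\mathrm{KL}(P,Q_0)=\mathrm{KL}(p,q_0)$. By data processing, any fair $Q$ with marginal $q$ gains at most
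$$\sum_ap_a\log(kq_a)\le\Delta_{\max}:=\log\frac{k}{1+(k-1)\tau}.\tag{1}$$
For $k=2$ we have $\Delta_{\max}=\Delta_\star$, so Theorem 4 gives the following.

**Corollary 6.** With two groups and the empirical seed, Algorithm 1 returns a fair vector with gain at least $\mathrm{OPT}-\delta$.

For $k\ge3$ we have $\Delta_{\max}>\Delta_\star$, and the answer depends on $p$. For $z\in\mathbb R^k$ let $\operatorname{osc}z=\max_az_a-\min_az_a$ and
$$G(z)=p\cdot z-\log|e^z/k|,\qquad G^\uparrow(z)=p\cdot z-\log\operatorname{pad}(e^z/k).$$
These are the gain and padded gain of a tilt equal to $z_a$ on group $a$. Both are concave and are unchanged by adding a constant to $z$. Define
$$\alpha(p,\tau)=\inf\left(\{1\}\cup\left\{\frac{G(\varepsilon z/\operatorname{osc}z)}{G^\uparrow(z)}:\operatorname{osc}z\ge\varepsilon,\ G^\uparrow(z)>0\right\}\right).$$

**Theorem 7 (Optimal ratio).** Fix rational $p>0$ and $\tau\in(0,1)$. Consider instances with group proportions $p$ and the empirical seed.

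1. Algorithm 1 gains at least $\alpha(p,\tau)\cdot\mathrm{OPT}-\delta$.
2. For every $\alpha'\in(\alpha(p,\tau),1]$ there are constants $0<t_0<\alpha't_1$ such that distinguishing $\mathrm{OPT}\ge t_1$ from $\mathrm{OPT}\le t_0$ is NP-hard.
3. The infimum of $\alpha(p,\tau)$ over $p$ is $\Delta_\star/\Delta_{\max}$.

For three groups and $\tau=0.8$, the worst-case ratio is about $0.482$.

**Theorem 8 (Tractable proportions).** We have $\alpha(p,\tau)=1$ if and only if
$$(p-q)\cdot\log q\le\varepsilon\min_aq_a\quad\text{for every marginal }q\text{ with }\mathrm{RR}(q)=\tau.\tag{2}$$
In particular, $\alpha(p,\tau)<1$ if $\max_ap_a>\frac{1+\tau}{1+(k-1)\tau}$. For fixed $p$ and all $\tau$ close enough to 1, the ratio equals 1 if the total variation distance from $p$ to the uniform distribution is below $1/k$. It is less than 1 if that distance is above $1/k$.

For example, with three groups and $\tau=0.8$, a 70% majority already makes optimal leveraging NP-hard.

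## 4 Discussion

**Statistical rate has the same kind of threshold** Let the cells be pairs $(y,a)$ of a binary label and one of $k\ge2$ groups. For positive $M$, write $M(1\mid a)=M_{1,a}/(M_{0,a}+M_{1,a})$. Statistical rate $\tau$ requires $M(1\mid a)\ge\tau M(1\mid b)$ for all $a,b$, which is not a linear criterion. The perfectly fair seed of Soen et al. [2023] has $q_0(1,a)=r/k$ and $q_0(0,a)=(1-r)/k$ for a common positive rate $r$.

**Theorem 9.** For this seed marginal, with rational $r\in(0,1/2]$ and $\tau\in(0,1)$, let
$$\rho=\frac{r(1-\tau)}{k(1-\tau r)}.$$
A vector in $\Theta$ with statistical rate at least $\tau$ and gain at least $\min\{\mathrm{OPT},-\log(1-\rho)\}-\delta$ can be found in time polynomial in the input length and $1/\delta$. The criterion breaks at $\rho$, so Theorem 5 gives matching hardness.

**The cost of leaving out the sensitive attribute** Our algorithms work unchanged if the classifiers read the cell as well as $x$. The hard instances use classifiers that read only $x$, as in Soen et al. [2020].

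Suppose instead that an arbitrary offset may be added to the exponent in each cell. If $R$ is an optimal padding of $M(\vartheta)$, the offsets $\log(R_a/M_a(\vartheta))\ge0$ give a fair density with gain at least $\Delta^\uparrow(\vartheta)$. For linear criteria, Lemma 2 then reaches $\mathrm{OPT}-\delta$ with no threshold. Theorem 5 therefore measures a computational cost of keeping the sensitive attribute out of the sufficient statistics.

**Comparison with Soen et al. [2020]** The exact scheme can lose an unbounded factor on instances covered by Corollary 6. Let $n$ be odd. Let groups $+$ and $-$ be uniform on the cyclic shifts of vectors in $\{-1,1\}^n$ with sums $+1$ and $-1$ respectively. Take $p_+\ge1/(1+\tau)$, the empirical seed, and the stumps $c_i(x)=x_i$.

Then $\mathbb E_{Q_0}[c_i]=0$ and $\mu_i=(2p_+-1)/n$. By Jensen's inequality, any $\vartheta$ with $\|\vartheta\|_1\le\varepsilon/2$ gains at most $\varepsilon/(2n)$. In contrast, $\vartheta=(\varepsilon/2,\dots,\varepsilon/2)$ is fair and gains $(2p_+-1)\varepsilon/2-\log\cosh(\varepsilon/2)$, a positive constant independent of $n$.

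On instances with strong weak learners, FBDE can gain more than $\Delta_\star$. This is consistent with Theorem 5, which is a worst-case statement. Running Algorithm 1 on FBDE's classifiers and keeping the better output retains both guarantees.

## 5 Conclusion and Broader Impact

For the criteria above, the gain that efficient leveraging can guarantee from a general seed is determined by how much of the seed must be deleted to make it unfair. With the empirical seed and representation rate, two groups are tractable, and the optimal ratio for more groups is determined by their proportions.

The lower bounds concern the coefficients of a supplied list of classifiers. They do not restrict methods that add classifiers or leave the exponential family. The fairness guarantees concern marginals on the given finite domain, and do not by themselves make a downstream predictor fair.

# Appendix

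## A Proof of main results

### A.1 Proof of Lemma 1

If $d\ge0$ and $|d|\le\rho$, then $g_j\cdot(q_0-d)\ge1-|d|/\rho\ge0$ for all $j$.

Now choose $j,b$ with $g_{jb}=1/\rho$. If $q_0(b)\le\rho$, deleting all of cell $b$ would leave a fair vector with an empty cell. So $q_0(b)>\rho$, and $g_j\cdot(q_0-te_b)=1-t/\rho<0$ for $t>\rho$. □

### A.2 Proof of Lemma 2

We use only that the fair vectors form a rational polyhedral cone containing a known positive marginal $\bar q$, here $q_0$. The function pad is monotone, positively homogeneous and subadditive. It satisfies $|M|\le\operatorname{pad}(M)\le|M|/\min_a\bar q_a$, with equality on the left for fair $M$. This gives the comparison with $\Delta$.

By linear programming duality, $\operatorname{pad}(M)=\max_{y\in Y}y\cdot M$ for a fixed set $Y$ of nonnegative vectors. For $y\ne0$, the function $\log(y\cdot M(\vartheta))$ is a log-sum-exp of affine functions and is convex. Hence $\Delta^\uparrow$ is concave.

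Monotonicity and homogeneity make $\Delta^\uparrow$ 2-Lipschitz in $\ell_1$. Monotonicity and subadditivity make pad $(1/\min_a\bar q_a)$-Lipschitz in $\ell_1$. We can therefore evaluate $\Delta^\uparrow$ to any number of bits in polynomial time: factor out the largest exponential, approximate the remaining ones additively, and solve a linear program.

For a concave Lipschitz function with such an evaluation oracle, the ellipsoid method finds a $\delta$-maximiser over a box in time polynomial in the encoding length and $\log(1/\delta)$ [Grötschel et al., 1988, Theorem 4.3.13]. □

### A.3 Proof of Lemma 3

Replacing $(R,M)$ by $(tR,t^\lambda M)$ changes neither the hypotheses nor the conclusion, so assume $|R|=1-\rho$. By the weighted AM–GM inequality,
$$d:=\lambda R+(1-\lambda)q_0-M\ge0.$$
Choose $j$ with $g_j\cdot M=0$. Then $1-\lambda\le g_j\cdot d\le|d|/\rho$. Therefore
$$|M|=\lambda(1-\rho)+(1-\lambda)-|d|\le1-\rho=|R|^\lambda(1-\rho)^{1-\lambda}.\qquad\square$$

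### A.4 Proof of Theorem 4

*Bisection.* Write $g_j=g_j^+-g_j^-$ for the decomposition into positive and negative parts, and define the margin
$$\sigma(M)=\min_j\log\frac{g_j^+\cdot M}{g_j^-\cdot M}.$$
A positive $M$ is fair iff $\sigma(M)\ge0$. Let $\vartheta$ be the vector from Step 1, so that $\Delta^\uparrow(\vartheta)\ge\mathrm{OPT}-\delta/2$. The map $\lambda\mapsto\sigma(M(\lambda\vartheta))$ is $L$-Lipschitz for $L=4nB$. Choose a rational $\sigma_0\in(0,1]$ of polynomial length with $\sigma_0\le\sigma(q_0)$, and put $\eta=\delta\sigma_0/(4L)$. We estimate margins to within $\eta/8$.

Step 2 accepts if the estimate at $\lambda=1$ is at least $\eta/4$. In that case $\vartheta$ is fair and $\Delta(\vartheta)\ge\Delta^\uparrow(\vartheta)\ge\mathrm{OPT}-\delta/2$.

Otherwise, starting from $[0,1]$, we maintain an interval whose left end has margin above $5\eta/8$ and whose right end has margin below $3\eta/8$. We stop if the estimate at the midpoint lies in $[\eta/4,3\eta/4]$, and otherwise replace the appropriate end. The interval cannot become shorter than $\eta/(4L)$, so we stop after $O(\log(L/\eta))$ steps. At that point $0\le\sigma(M(\lambda\vartheta))\le\eta$. Since $\eta\le\sigma_0/2$, we have $\lambda\ge\sigma_0/(2L)$.

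Take $j$ attaining the margin $\sigma$, and multiply the entries of $M(\lambda\vartheta)$ in the support of $g_j^+$ by $e^{-\sigma}$. This gives a tight vector $M'$, and
$$e^{-\eta}M(\lambda\vartheta)\le M'\le M(\lambda\vartheta),\qquad\eta/\lambda\le\delta/2.\tag{3}$$

*Gain.* Jensen's inequality in each cell gives
$$M(\lambda\vartheta)\le M(\vartheta)^\lambda q_0^{1-\lambda}.\tag{4}$$
Let $R\ge M(\vartheta)$ be an optimal padding. By (3) and (4), Lemma 3 applies to $M'$ and $R$. Thus
$$\Delta(\lambda\vartheta)\ge\lambda\vartheta\cdot\mu-\log|M'|-\eta\ge\lambda\Delta^\uparrow(\vartheta)+(1-\lambda)\Delta_\star-\eta\ge\min\{\mathrm{OPT},\Delta_\star\}-\delta.\qquad\square$$

### A.5 Proof of Theorem 5

We first give a construction in which realising the padding requires a large independent set. It is used again in A.6.

#### A.5.1 A general construction

Let $\Gamma$ be a graph on $[N]$ with independence number $\iota$, and let $S$ be its adjacency matrix plus the identity. We use two known results.

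- For all $w\ge0$, we have $w^\top Sw\ge(\sum_vw_v)^2/\iota$ [Motzkin and Straus, 1965].
- Given $\Gamma$ and $K\in[N]$, it is NP-hard to distinguish $\iota\ge K$ (YES) from $\iota\le K/\sqrt N$ (NO) [Håstad, 1999, Zuckerman, 2007].

Put $H=\lfloor N^{1/4}\rfloor$. We may assume that $N$ exceeds any fixed constant, and $o(1)$ refers to $N\to\infty$.

Fix a *base instance* $(P^\circ,Q_0^\circ)$ with marginals $p,q_0$ and a single classifier $c_0$. Write $\mu^\circ=\mathbb E_{P^\circ}[c_0]$, let $\Delta^\circ(s)$ be its gain, and let $E_a^\circ(s)=\mathbb E_{Q_0^\circ(\cdot\mid a)}[e^{sc_0}]$. Fix also nonzero rational vectors $d,h\in[0,1]^{\mathcal A}$.

Add new points $x_{ij}$ for $i,j\in[N]$. In cell $a$, under both the data and the seed, give $x_{ij}$ the conditional probability
$$N^{-8}\,(d_a+h_aKS_{ij}/H).$$
These probabilities sum to some $\pi_a\le1/N$. Multiply the old conditional probabilities by $1-\pi_a$. This preserves $p$ and $q_0$, and an empirical seed remains empirical. All probabilities have a common denominator polynomial in $N$.

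Set $c_0(x_{ij})=0$. For each vertex $v$, add a classifier that vanishes on the old points and has $c_v(x_{ij})=\frac12(\mathbf 1[i=v]+\mathbf 1[j=v])$. For $\vartheta=(s,\vartheta_1,\dots,\vartheta_N)$ and $w_v=e^{\vartheta_v/2}$, we obtain
$$E_a:=\frac{M_a(\vartheta)}{q_0(a)}=(1-\pi_a)E_a^\circ(s)+d_aU+h_aW,\tag{5}$$
where $U=N^{-8}(\sum_vw_v)^2$ and $W=N^{-8}(K/H)\,w^\top Sw$.

**Lemma 10.** The construction has the following properties.

(a) Uniformly over $\vartheta\in\mathbb R^{N+1}$, we have $\Delta(\vartheta)\le\max\{\Delta^\circ(s),0\}+o(1)$.

(b) In the NO case, $W\ge HU$ for every $\vartheta$.

(c) In the YES case, there is $\omega_N\in(0,4/H]$ such that the following holds. Fix $s\ge0$ and let $u_N$ tend to a positive limit. For large $N$, some $\vartheta\in[0,9\log N]^{N+1}$ with first coordinate $s$ has $U=u_N$, $W=\omega_Nu_N$ and $\vartheta\cdot\mu=s\mu^\circ+o(1)$.

*Proof.* (a) Split $\Delta(\vartheta)=\mathbb E_P\log(Q_\vartheta/Q_0)$ between old and new points. Let $Z^\circ(s)=\sum_aq_0(a)E_a^\circ(s)$ and $f_s=sc_0-\log Z^\circ(s)$. On the old support, $f_s\le C$ for all $s$, where $e^{-C}$ is the least positive value of $Q_0^\circ$. By (5), $|M(\vartheta)|\ge(1-1/N)Z^\circ(s)$. Since $0\le1/N-\pi_a\le1/N$, the old points contribute at most
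$$\sum_{x,a}(1-\pi_a)P^\circ(x,a)f_s(x)+o(1)\le(1-1/N)\Delta^\circ(s)+C/N+o(1).$$
The new points have total $P$-mass $\pi\le1/N$, and on them $P/Q_0\le C':=1/\min_aq_0(a)$. By Jensen's inequality they contribute at most $\pi\log(C'/\pi)=o(1)$.

(b) The Motzkin–Straus inequality gives $W/U\ge K/(H\iota)\ge\sqrt N/H\ge H$.

(c) Take an independent set of size $K$. Let $w_v=t$ on this set and $w_v=t/N^2$ elsewhere. Then
$$w^\top Sw\le t^2(K+2K/N+N^{-2})\le4Kt^2,\qquad Kt\le\sum_vw_v\le2Nt.$$
So $\omega_N=W/U$ is at most $4/H$ and does not depend on $t$. Choose $t$ so that $U=u_N$. Then $\sqrt{u_N}\,N/2\le w_v\le\sqrt{u_N}\,N^4$, which gives the stated range for $\vartheta$. The new points contribute $O(\log N/N)$ to $\vartheta\cdot\mu$, and the old points contribute $s\mu^\circ+O(1/N)$. □

#### A.5.2 The base instance

Let $b$ be the cell from Definition 2, let $\kappa=1-\rho/q_0(b)\in(0,1)$, and let $D$ be a large integer constant. Use three points $x_0,x_1,x_2$, on which $c_0$ takes the values $0,-1/D,-1$ respectively.

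Under the seed, cell $b$ is concentrated on $x_2$. Every other cell puts mass $1/D$ on $x_0$ and the rest on $x_1$. Let $P^\circ$ be $D^{-3}Q_0^\circ$ plus a point mass $1-D^{-3}$ at $(x_0,a)$ for one cell $a\ne b$. Then $\mu^\circ\in[-D^{-3},0]$, and
$$E_b^\circ(s)=e^{-s},\qquad E_a^\circ(s)=F(s):=\tfrac1D+\left(1-\tfrac1D\right)e^{-s/D}\quad(a\ne b).$$

Apply the construction with $d=e_b$ and $h=\mathbf 1-e_b$. All cells $a\ne b$ have the same $\pi_a$ and the same value $E_a=E$. The marginal of $Q_\vartheta$ is thus proportional to $q_0$ with entry $b$ multiplied by $E_b/E$. In particular, fairness forces $E_b\ge\kappa E$.

*YES case.* Take $s=D^2$ and, for any $a\ne b$,
$$u_N=\frac{(1-\pi_a)F(s)-(1-\pi_b)e^{-s}}{1-\omega_N}\longrightarrow F(s)-e^{-s}>0.$$
By (5), the vector from Lemma 10(c) has $E_b=E=F(s)+o(1)$. Its marginal is exactly $q_0$. Its gain is at least $-1/D-\log(1/D+e^{-D})-o(1)$, which exceeds $T$ for large $D$.

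*NO case.* Let $\vartheta$ be fair. By (5) and Lemma 10(b),
$$e^{-s}+U\ge\kappa(1-1/N)F(s)+\kappa HU.$$
Once $\kappa H\ge1$, this gives $e^{-s}\ge\kappa(1-1/N)F(s)$.

Suppose $s\ge0$. Then $F(s)\ge e^{-s/D}$, so $s\le s_{\max}:=2\log(2/\kappa)$. Since $s\mu^\circ\le0$,
$$\Delta^\circ(s)\le-\log F(s)-\log\big(1-q_0(b)+\kappa q_0(b)\big)+o(1)\le\frac{s_{\max}}D-\log(1-\rho)+o(1).$$
If $s<0$, then $\Delta^\circ(s)\le0$, because $\Delta^\circ$ is concave and $\Delta^\circ(0)=0<\Delta^\circ(D^2)$.

Taking $D>2s_{\max}/\delta$ and applying Lemma 10(a) completes the proof. □

### A.6 Proof of Theorem 7

Concavity and $G(0)=0$ give
$$G(\lambda z)\ge\lambda G(z)\ge\lambda G^\uparrow(z)\qquad(0\le\lambda\le1).\tag{6}$$

#### A.6.1 Guarantee

If Step 2 accepts, the gain is at least $\mathrm{OPT}-\delta/2$. Otherwise, the vector $M'$ in (3) is obtained by lowering a smallest entry of $M(\lambda\vartheta)$ to $\tau$ times the largest. Put $z=\lambda^{-1}\log(kM')$, so that $\lambda=\varepsilon/\operatorname{osc}z$. By (3) and (4), $e^z/k\le M(\vartheta)$.

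Because the seed is empirical, Jensen's inequality in each group gives
$$\lambda\vartheta\cdot\mu\le\sum_ap_a\log\big(kM_a(\lambda\vartheta)\big)\le\lambda p\cdot z+\eta.$$
Hence $\xi:=p\cdot z-\vartheta\cdot\mu+\eta/\lambda$ is nonnegative. Monotonicity of pad and (3) now give
$$V:=G^\uparrow(z)-\xi\ge\Delta^\uparrow(\vartheta)-\eta/\lambda\ge\mathrm{OPT}-\delta,$$
$$\Delta(\lambda\vartheta)\ge\lambda\vartheta\cdot\mu-\log|M'|-\eta=G(\lambda z)-\lambda\xi.$$

If $V\le0$, then (6) gives $\Delta(\lambda\vartheta)\ge\lambda V\ge V\ge\mathrm{OPT}-\delta$.

If $V>0$, then $G^\uparrow(z)>0$. The ratio $\beta=G(\lambda z)/G^\uparrow(z)$ is at least $\alpha(p,\tau)$ by definition, and at least $\lambda$ by (6). So
$$\Delta(\lambda\vartheta)\ge\beta G^\uparrow(z)-\lambda\xi\ge\beta V\ge\alpha(p,\tau)\cdot\mathrm{OPT}-\delta.$$

#### A.6.2 Hardness

Choose $z$ with $D:=\operatorname{osc}z\ge\varepsilon$, $G^\uparrow(z)>0$ and $G(\varepsilon z/D)<\alpha'G^\uparrow(z)$. Necessarily $D>\varepsilon$, since $G(z)=G^\uparrow(z)$ when $D=\varepsilon$. All these inequalities are strict, so we may take $z$ rational. After translating and relabelling, $z_1=0=\max_az_a$ and $z_b=-D$ for some $b$.

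In the base instance, group $a$ is concentrated on its own point, where $c_0=z_a/D$. The seed is empirical, and $\Delta^\circ(s)=G(sz/D)$. Fix a small $\zeta\in(0,1-\tau)$ and take $h=e_1$. Put $d_a=0$ if $e^{z_a}>\tau$. Otherwise choose a rational $d_a$ with $\tau<e^{z_a}+d_a<\tau+\zeta$. Apply A.5.1 and set $B=N$.

*YES case.* Use Lemma 10(c) with $s=D$ and $u_N=1$. Then $E_a\to e^{z_a}+d_a\in(\tau,1]$ for every $a$, so $\vartheta$ is fair for large $N$. Its gain is at least $G^\uparrow(z)-\zeta/\tau-o(1)$.

*NO case.* Fairness gives $E_b\ge\tau E_1$, so $e^{-s}+U\ge\tau(1-1/N)+\tau HU$. Once $\tau H\ge1$, this forces $s\le\varepsilon+o(1)$.

The function $\Delta^\circ$ is concave and satisfies $\Delta^\circ(\varepsilon)<G^\uparrow(z)\le\Delta^\circ(D)$, so it is increasing on $(-\infty,\varepsilon]$. Also $\Delta^\circ(\varepsilon)>0$ by (6). By continuity and Lemma 10(a), every fair vector gains at most $G(\varepsilon z/D)+o(1)$.

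For small enough $\zeta$, the constants $t_0=G(\varepsilon z/D)+\zeta$ and $t_1=G^\uparrow(z)-2\zeta/\tau$ are as required.

#### A.6.3 Worst case

Let $z$ be as in the definition of $\alpha$, let $\lambda=\varepsilon/\operatorname{osc}z$, and let $R$ be the optimal padding of $e^z/k$. The vector $e^{\lambda z}/k$ is tight and at most $R^\lambda q_0^{1-\lambda}$. Lemma 3 gives
$$G(\lambda z)\ge\lambda G^\uparrow(z)+(1-\lambda)\Delta_\star.$$
By (1), $G^\uparrow(z)\le p\cdot\log(kR/|R|)\le\Delta_{\max}$. Since $\Delta_\star\le\Delta_{\max}$, it follows that $\alpha(p,\tau)\ge\Delta_\star/\Delta_{\max}$.

Conversely, take $z=(0,-\varepsilon,\dots,-\varepsilon,-D)$ with $D>\varepsilon$, and let $p\to e_1$. Then
$$G^\uparrow(z)\to\Delta_{\max},\qquad G(\varepsilon z/D)\to\log\frac{k}{1+(k-2)e^{-\varepsilon^2/D}+\tau}.$$
The last expression tends to $\Delta_\star$ as $D\to\infty$. □

### A.7 Proof of Theorem 8

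Given $q$ with $\mathrm{RR}(q)=\tau$, put $y=\log(q/\max_aq_a)\in[-\varepsilon,0]^k$ and $\varphi(s)=G^\uparrow(sy)$. The function $\varphi$ is concave, and $\varphi(1)=G(y)$. Suppose $q$ has $j$ minimal entries. For $s$ slightly above 1, exactly these entries are padded. The right derivative at 1 is therefore
$$\varphi'(1^+)=p\cdot y-\sum_{a:\,y_a>-\varepsilon}q_ay_a=(p-q)\cdot\log q-j\varepsilon\min_aq_a.$$

Suppose (2) holds. Then $G^\uparrow(sy)\le G(y)$ for all such $y$ and all $s\ge1$. Up to translation, every $z$ with $\operatorname{osc}z\ge\varepsilon$ has the form $sy$. Hence $\alpha(p,\tau)=1$.

Suppose (2) fails at $q$. Slightly raise all minimal entries but one, and renormalise. This preserves the representation rate and the strict violation, so we may assume $j=1$. Then $\varphi'(1^+)>0$. Moreover,
$$G(y)=(p-q)\cdot\log q+\mathrm{KL}(q,q_0)>0.$$
Thus $G^\uparrow(sy)>G(y)>0$ for $s$ slightly above 1, and $\alpha(p,\tau)<1$.

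For the first consequence, assume $p_1$ is the largest proportion and take $q\propto(1,\tau,\dots,\tau)$. Then (2) reads $p_1\le(1+\tau)q_1$.

For the second, put $v=\mathbf 1+y/\varepsilon$. This ranges over the vectors with minimum 0 and maximum 1, and (2) reads $(p-q)\cdot v\le\min_aq_a$. As $\tau\to1$, $q$ tends to $q_0$ uniformly in $v$. Finally, $\max_v(p-q_0)\cdot v$ is the total variation distance between $p$ and $q_0$. □

### A.8 Proof of Theorem 9

Deleting mass $t$ from cell $(1,a)$ changes that group's positive rate to $(r-kt)/(1-kt)$. This equals $\tau r$ at $t=\rho$ and is smaller for larger $t$. As $\rho<r/k$, the criterion breaks at $\rho$.

Since $r\le1/2$, we also have $k\rho\le1-\tau$ and $\rho<(1-r)/k$. Deleting $\rho$ from cell $(0,a)$ thus leaves that cell positive and raises the rate to at most $r/\tau$. So deleting $\rho$ from any single cell leaves a positive fair vector.

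Call $M$ tight if $M(1\mid a)=\tau M(1\mid b)$ for some $a\ne b$. We supply the three ingredients used in A.4.

#### A.8.1 Relaxation

For $v\in(0,1)$, the constraints $\tau v\le R(1\mid a)\le v$ for all $a$ define a polyhedral cone. It contains the positive marginal with equal groups and all rates $v$, and its positive members are fair. The proof of Lemma 2 applies to padding into this cone.

Let $\zeta=\delta/8$. For each grid point $v=\zeta(1+\zeta)^i<1$ with $i\ge0$, maximise the padded gain to within $\delta/4$. Keep the best result.

Now consider a positive fair $M$ whose largest rate is $v^*$.

- If $v^*\ge\zeta$, let $v$ be the largest grid point at most $v^*$. Add negative-label mass so that each group's mass grows by the factor $v^*/v\le1+\zeta$.
- If $v^*<\zeta$, add positive-label mass until every rate equals $\zeta$. The total mass grows by a factor of at most $1/(1-\zeta)$.

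In both cases we reach a grid cone, and the logarithm of the total mass increases by at most $2\zeta$. The procedure therefore yields $\vartheta\in\Theta$ for which some fair $R\ge M(\vartheta)$ satisfies $\vartheta\cdot\mu-\log|R|\ge\mathrm{OPT}-\delta/2$.

#### A.8.2 Margin

Use
$$\sigma(M)=\min_{a\ne b}\big[\operatorname{logit}M(1\mid a)-\operatorname{logit}(\tau M(1\mid b))\big].$$
This is nonnegative exactly on fair vectors and is positive at $q_0$. The derivative of $\operatorname{logit}(\tau x)$ with respect to $\operatorname{logit}x$ is $(1-x)/(1-\tau x)\in[0,1]$. So the margin is $4nB$-Lipschitz along the segment searched in Step 3. Multiplying $M_{1,a}$ by $e^{-\sigma}$, for a minimising pair $(a,b)$, makes $M$ tight. This gives (3).

#### A.8.3 Shrinking

We prove the statement of Lemma 3 for this criterion. Normalise $|R|=1$ and put $m=M/|M|$. Write $m(i)$ for the mass of group $i$ and $m_i=m(1\mid i)$. By tightness, $m_a=\tau m_b$ for some $a\ne b$.

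Define a distribution $w$ on the cells with the same group masses as $m$. Its positive rates are $w_i=m_i$, except that
$$w_a=m_a-t\,\frac{m_a(1-m_a)}{m(a)},\qquad w_b=m_b+t\tau\,\frac{m_b(1-m_b)}{m(b)}.$$
Here $t>0$ is the first value at which $w_a=0$ or $w_b=1$, so $w$ vanishes on some cell.

Let $q$ be any positive fair marginal. Apply Gibbs' inequality to the group masses, and $\log x\le x-1$ within each group. This gives
$$\mathbb E_w\log\frac qm\le\sum_im(i)\frac{(w_i-m_i)(q(1\mid i)-m_i)}{m_i(1-m_i)}=-t\big(q(1\mid a)-\tau q(1\mid b)\big)\le0.\tag{7}$$

Obtain $q'$ from $q_0$ by deleting $\rho$ from a cell where $w$ vanishes and renormalising. We saw above that $q'$ is positive and fair, and $q_0=(1-\rho)q'$ on the support of $w$. Applying (7) to $R$ and to $q'$ yields
$$\log|M|=\mathbb E_w\log\frac Mm\le\lambda\,\mathbb E_w\log\frac Rm+(1-\lambda)\,\mathbb E_w\log\frac{q_0}m\le(1-\lambda)\log(1-\rho).$$

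With these three ingredients, the bisection and the gain estimate of A.4 apply unchanged. □
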